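# Decaying Costs as a Surrogate for Cache Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

Yusuf, Stebliankin, Vietri and Narasimhan (2020) model cache replacement as a bandit problem in which an eviction costs $1/d$ if the page returns after $d$ rounds, and nothing beyond a threshold $m$. We ask how many misses a player suffers when it minimizes such a cost perfectly, and which decay makes that number smallest. Requests may follow any random process, and the benchmark is the best online policy.

For every fixed decay we determine the worst-case competitive ratio up to an absolute constant. The ratio of $1/d$ is $\Theta(\sqrt m)$. The logarithmic decay has ratio $\Theta(\ln m)$, and no fixed decay has a ratio of smaller order. We then give a policy that recomputes its decay at each miss and has ratio $(1+o(1))\ln m/\ln\ln m$. In the worst case over cache sizes this is optimal, including the leading constant, among all policies that know the distribution of each page's delay but not their joint distribution.

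## 1 Introduction

A cache is judged by its misses, but it is hard to say which eviction deserves the blame for a miss. Learning algorithms therefore score an eviction by how soon the evicted page comes back. LeCaR (Vietri et al., 2018) uses a penalty that decays geometrically. Yusuf et al. (2020) formalize the idea as a multi-armed bandit with delayed feedback and decaying costs (MAB-DFDC), and their algorithm OLeCaR uses the penalty $1/d$.

A regret bound in this model concerns the decaying cost. It does not say whether a player with low cost has few misses. To isolate that question, we consider a player that has finished learning and always evicts a page of least expected cost. If the future is known, every strictly decreasing cost gives the optimal rule of Belady (1966). If the future is random, the shape of the decay matters a great deal.

Our results, for a cache of size $K$ and a threshold $m\ge K^2$, are as follows.

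| Eviction rule | Ratio against the best online policy |
|---|---|
| Geometric decay of LeCaR | $\Omega(m/(K\ln m))$ |
| Decay $1/d$ of MAB-DFDC | $\Theta(\sqrt m)$ |
| Logarithmic decay (optimal order among fixed decays) | $\Theta(\ln m)$ |
| Best use of the individual delay distributions | $\Theta(\min\{\ln K,\ \ln m/\ln\ln m\})$ |

The first three rows follow from one combinatorial parameter of the decay. The last comes from an entropy argument and a matching construction.

## 2 Related Work

### 2.1 Variants of paging and delayed feedback

With no knowledge of the requests, the optimal randomized competitive ratio is $\Theta(\ln K)$. The marking algorithm has ratio at most $2(1+\ln K)$, even against the offline optimum (Fiat et al., 1991).

Karlin, Phillips and Raghavan (2000) compared policies with the best online policy under Markov requests. They showed that several natural rules, including evicting the page with the largest expected return time, can be far from optimal. They obtained a constant ratio using commute times.

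Lund, Phillips and Reingold (1999) obtained a constant ratio from median return times when pages are requested independently. For dependent requests they obtained ratio 4 from the probabilities that one page returns before another. Pabbaraju and Vakilian (2025) improved this analysis to 2 in their study of Markov paging.

These constant ratios need independence or information about pairs of pages. The expectation of a decaying cost depends on one page's delay alone. For dependent requests, we know of no earlier guarantee from such information that improves on the order of the marking bound. Ours does whenever $m$ is polynomial in $K$.

Point predictions of return times are studied by Lykouris and Vassilvitskii (2021) and Emek, Kutten and Shi (2021). Their bounds depend on errors relative to the realized times, which can be large even when the distribution is known exactly. The LRB system (Song et al., 2020) regresses on the logarithm of the return time, a choice that our results support.

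Regret under arm-dependent or payoff-dependent delay is studied by van der Hoeven and Cesa-Bianchi (2022) and Schlisselberg et al. (2024). Our question is closer to the calibration of surrogate losses (Bartlett, Jordan and McAuliffe, 2006), and we use no regret bound.

## 3 Problem formulation: misses under a decaying cost

There are $n$ pages and a cache of size $K$, with $2\le K<n$. Put $g=\min\{K,n-K\}$ and fix an integer threshold $m\ge K$. All policies start from the same full cache. Round $t$ proceeds as follows.

1. A request $\sigma(t)$ arrives, possibly with a signal carrying side information. Let $\mathcal F_t$ be the information in the requests and signals so far. This process is arbitrary, but independent of the policies' random coins.
2. If $\sigma(t)$ is absent from its cache, the policy *misses*. It evicts a *victim* $p_t$ and loads $\sigma(t)$.
3. The eviction costs $\varphi(d_t(p_t))$. The *delay* $d_t(p)\in\{1,\dots,m\}$ is the number of rounds until the next request for $p$, truncated at $m$.

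A *decay* $\varphi$ is a nonincreasing function with $\varphi(1)=1$, $\varphi(d)>0$ for $d<m$, and $\varphi(m)=0$. The cost of Yusuf et al., with unit miss penalties and the threshold shifted by one, is $\varphi(d)=1/d$ for $d<m$.

Let $M_A$ be the number of misses of policy $A$ in rounds $1,\dots,T$. Write $c_t(p)=\mathbb E[\varphi(d_t(p))\mid\mathcal F_t]$. The *excess cost* of $A$ is
$$X_A=\sum_{\text{misses }t\le T}\Big(c_t(p_t)-\min_{q\text{ cached}}c_t(q)\Big).$$
A policy is *$\varphi$-greedy* if every term is zero. Its expected cost is then no larger than that of any online expert advising on its cache.

The *ratio* of $A$ is the infimum of the numbers $\alpha$ such that
$$\mathbb E M_A\le\alpha\,(\mathbb E M_B+gT/m)+O(1)\tag{1}$$
for all $n$ and $T$, every process, and every online policy $B$. The policy $B$ may know the law of the process. The $O(1)$ term may depend only on $n$, $K$ and $m$.

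The term $gT/m$ accounts for the threshold, beyond which all delays look alike. If every page is requested in every $m$ consecutive rounds, then $M_B\ge g\lfloor T/m\rfloor$, and (1) is the usual competitive ratio up to a factor of two.

A policy is *delay-based* if it knows the process only through the requests, the signals and, in each round, the conditional law of $d_t(p)$ given $\mathcal F_t$ for each page $p$ separately. It may randomize and remember everything. Such a policy can evaluate the expectation of every decaying cost.

## 4 Algorithms

We first recall the policy that uses joint information and set up a way of comparing two caches. We then treat fixed decays and adaptive decays.

### 4.1 Existing approach: the dominating distribution

**Theorem 1** (Lund, Phillips and Reingold, 1999). *At each miss there is a distribution over cached pages such that, for every cached $q$, a victim drawn from it returns strictly before $q$ with conditional probability at most $1/2$. The resulting policy is 4-competitive against the best online policy.*

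We do not use this theorem, but we borrow an idea from its proof and from Pabbaraju and Vakilian (2025): compare each victim with a page that the other policy has already evicted. The next lemma gives the form we need.

Fix policies $A$ and $B$, and let $B$ move first in each round. Let $\mathcal G_t$ consist of $\mathcal F_t$ and all decisions made before $A$ chooses its victim in round $t$. Conditioning on these decisions, or on that victim, does not change the law of the future given $\mathcal F_t$.

Divide time into *blocks* of $m$ rounds. Suppose that each miss $t\le T$ of $A$ has a *witness* $q_t$ in the cache of $A$. Two misses are in the same *group* if they lie in the same block, have the same witness, and that page is not requested between them. A miss is *linked* if its group has a next miss and its victim first returns exactly at that miss.

**Lemma 2.** *There are $\mathcal G_t$-measurable witnesses for which the number of groups is at most $S=M_B+gT/m$, and the number $J$ of unlinked misses is at most $2M_B+gT/m$.*

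**Proof:** Let $\mathcal A$ and $\mathcal B$ be the current caches. We maintain a perfect matching between $\mathcal A\setminus\mathcal B$ and $\mathcal B\setminus\mathcal A$. It starts empty and has at most $g$ edges. Whenever one cache changes, we delete the edges that have lost an endpoint and pair up the unmatched pages. This adds at most one edge.

When $A$ misses, $\sigma(t)$ lies in $\mathcal B\setminus\mathcal A$. Let $q_t$ be its partner.

Consider the first miss of a group, with witness $q$. Either $B$ evicted $q$ in this block after the latest request for $q$, or $q$ has been in $\mathcal A\setminus\mathcal B$ since the block began. The first case gives at most $M_B$ groups. The second gives at most $g$ groups for each block after the first, hence at most $gT/m$.

To bound $J$, organize the edges into *threads*. If $A$ evicts a page $p_t\in\mathcal B$, then $(q_t,\sigma(t))$ is replaced by $(q_t,p_t)$, which continues the same thread. Every other new edge starts a thread.

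A thread therefore starts at a move of $B$, or at a move of $A$ whose victim is outside $\mathcal B$. Moves of the second kind shrink the matching. Only moves of $B$ can enlarge it, each by at most one edge. So there are at most $2M_B$ threads.

Assign miss $t$ to the thread of $(q_t,\sigma(t))$. If this thread has a next miss, that miss is the first return of $p_t$. Until then, $q_t$ is not requested and is the witness of no other miss. Hence $t$ is linked unless it is the last miss of its thread in its block. At most $g$ threads cross each block boundary, which gives the bound on $J$. ∎

### 4.2 New approach: fixed decays and ladders

A *ladder* with $h$ steps is a sequence of integers $m\ge R_0>R_1>\dots>R_h\ge1$. Its step lengths are $s_i=R_{i-1}-R_i$, and its *price* is
$$\sum_{i=1}^h\Delta_i,\qquad \Delta_i=\varphi(s_i)-\varphi(R_{i-1})\ge0.$$
Here $\Delta_i$ is the extra cost of evicting a page due in $s_i$ rounds instead of one due in $R_{i-1}$ rounds. Let $\rho_s(\varphi)$ be the largest number of steps in a ladder of price at most 1 whose steps all have length at least $s$.

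**Theorem 3.** *For every decay $\varphi$ and all online policies $A$ and $B$,*
$$\mathbb E M_A\le(\rho_1(\varphi)+1)\big(4\,\mathbb E M_B+2gT/m+\mathbb E X_A\big).\tag{2}$$
*The ratio $\alpha$ of a $\varphi$-greedy policy, with any tie-breaking, satisfies*
$$\frac{\rho_{K-1}(\varphi)+1}{12}\le\alpha\le4(\rho_1(\varphi)+1).$$
*In particular, its worst ratio over cache sizes is $\Theta(\rho_1(\varphi))$.*

**Proof:** *Upper bound.* Write $\rho=\rho_1(\varphi)$. The links of Lemma 2 partition the misses into $J$ chains $t_0<\dots<t_j$, in which each miss is linked to the next and $t_j$ is unlinked.

In one chain put $R_i=t_j+1-t_i$. This is a ladder, because the chain lies in one block. For $i<j$,
$$d_{t_i}(p_{t_i})=R_i-R_{i+1},\qquad d_{t_i}(q_{t_i})\ge R_i.$$
Any $\rho+1$ consecutive steps of a ladder have price greater than 1. At $t_j$, the cost of the victim minus that of the witness is at least $-1$. Therefore
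$$\sum_{i=0}^{j}\big[\varphi(d_{t_i}(p_{t_i}))-\varphi(d_{t_i}(q_{t_i}))\big]\ge\Big\lfloor\frac j{\rho+1}\Big\rfloor-1\ge\frac{j+1}{\rho+1}-2.$$
Summing over chains gives
$$\sum_{\text{misses }t}\big[\varphi(d_t(p_t))-\varphi(d_t(q_t))\big]\ge\frac{M_A}{\rho+1}-2J.$$
The left side has expectation $\mathbb E\sum_t(c_t(p_t)-c_t(q_t))\le\mathbb E X_A$. The bound on $J$ now gives (2), and $X_A=0$ gives the upper bound on $\alpha$.

*Lower bound.* Take a ladder attaining $h=\rho_{K-1}(\varphi)$. Define probabilities $\delta_i$ by
$$\frac{\delta_i}{1-\delta_i}=\Delta_i+\frac1{20(h+1)}\quad(i\le h),\qquad\delta_{h+1}=1.$$
Use $K+1$ pages: a page $q$, two decoys, and fillers $f_1,\dots,f_{K-2}$. Thus $g=1$.

Requests come in phases, and each phase runs through stages $1,2,\dots$. The decoys take turns opening stages, also across phases. The first opener is initially absent. If decoy $a$ opens stage $i$, the stage is chosen independently as follows.

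- With probability $1-\delta_i$ it is $a,f_1,\dots,f_{K-2}$, padded with requests for $a$ to length $s_i$. Stage $i+1$ follows.
- With probability $\delta_i$ it is $a,q,f_1,\dots,f_{K-2}$, padded with requests for $a$ to length $m$. The phase then ends.

Suppose the greedy policy misses the opening request of stage $i\le h$. The other decoy has expected cost $(1-\delta_i)\varphi(s_i)$. Each filler has expected cost at least $(1-\delta_i)\varphi(s_i)+\delta_i\varphi(K-1)$, which is larger. The delay of $q$ is at most $s_i+\dots+s_h+1\le R_{i-1}$, so its expected cost is at least
$$\delta_i+(1-\delta_i)\varphi(R_{i-1})>(1-\delta_i)\varphi(s_i).$$
In stage $h+1$, the other decoy is the only cached page of expected cost zero. So the greedy policy always evicts the other decoy, and by induction it misses once in every stage.

A phase reaches stage $h+1$ with probability
$$\prod_{i\le h}(1-\delta_i)\ge\exp\Big(-\sum_i\Delta_i-\frac1{20}\Big)>\frac13.$$
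The greedy policy therefore has at least $(h+1)/3$ expected misses per phase.

Let $B$ evict $q$ at the start of each phase. When $q$ returns, let $B$ evict the opener of the next phase. Then $B$ misses twice per phase, and a phase lasts at most $2m$ rounds. Each phase thus contributes at most 4 to $M_B+T/m$. Letting $T\to\infty$, the renewal–reward theorem gives $\alpha\ge(h+1)/12$. ∎

**Picking the optimal decay:** The ladder $R_i=s2^{h-i}$ has $s_i=R_i\ge s$, so its price telescopes to at most 1. Hence every decay satisfies
$$\rho_s(\varphi)\ge\lfloor\log_2(m/s)\rfloor.\tag{3}$$
Now consider
$$\varphi_{\log}(d)=1-\frac{\ln d}{\ln m}.$$
For a ladder of price at most 1, put $x_i=s_i/R_{i-1}$. The price condition says that $\prod_i x_i\ge1/m$. Also $\prod_i(1-x_i)=R_h/R_0\ge1/m$. Since $x(1-x)\le1/4$, we get $4^{-h}\ge m^{-2}$. Together with (3),
$$\rho_1(\varphi_{\log})=\lfloor\log_2m\rfloor=\min_\varphi\rho_1(\varphi).\tag{4}$$

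### 4.3 New approach: an adaptive decay

The barrier (3) can be passed by choosing a new decay at each miss. The following policy computes the distribution of Theorem 1 as though the delays were independent.

> **Algorithm 1: TAIL.** At a miss in round $t$:
> 1. For each cached page $p$, obtain the conditional law $\mu_p$ of $d_t(p)$.
> 2. For independent $D\sim\mu_p$ and $D'\sim\mu_q$, set $a(p,q)=\Pr(D>D')+\frac12\Pr(D=D')$.
> 3. Find a distribution $\pi$ with $\sum_p\pi(p)a(p,q)\ge\frac12$ for every cached $q$.
> 4. Evict a page drawn from $\pi$.

Since $a(p,q)+a(q,p)=1$, the minimax theorem shows that the linear program in step 3 is feasible.

To see the decay, draw $D$ from $\sum_p\pi(p)\mu_p$ and put $\varphi_t(d)=\Pr(D>d)+\frac12\Pr(D=d)$. Every cached page has expected $\varphi_t$-cost at least $1/2$, and the average under $\pi$ is exactly $1/2$. So TAIL randomizes among the cheapest pages, for a cost equal to the tail of its own delay distribution.

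**Theorem 4.** *For every $K$ and every $\lambda>2$, the ratio of TAIL is at most*
$$\frac{\ln(2m)+(4\lambda+2)\ln\lambda}{\ln(\lambda/2)}.$$
*As $m\to\infty$, the choice $\lambda=\ln m/(\ln\ln m)^2$ gives $(1+o(1))\ln m/\ln\ln m$.*

The idea is that if the victim almost always returns before the witness, it must usually return only slightly earlier in quantile. Its return then reveals a great deal about the return time of the witness, which has entropy at most $\ln(2m)$.

**Proof:** Use the witnesses of Lemma 2, so that $J\le2S$. At a miss $t$ define
$$u_t(d)=\Pr(d_t(q_t)<d\mid\mathcal G_t)+\tfrac12\Pr(d_t(q_t)=d\mid\mathcal G_t),$$
$$Z_t=u_t(d_t(q_t))-u_t(d_t(p_t)).$$
Each term of $Z_t$ involves a single delay. So, however the delays depend on each other,
$$\mathbb E[Z_t\mid\mathcal G_t]=\tfrac12-\sum_p\pi(p)a(p,q_t)\le0.$$
Always $Z_t\ge-1$, and $Z_t\ge0$ at linked misses. Call a linked miss *wide* if $Z_t>1/(2\lambda)$, and *narrow* otherwise. Summing over misses gives
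$$\mathbb E[\#\text{wide}]\le2\lambda\,\mathbb EJ\le4\lambda\,\mathbb ES.\tag{5}$$

We now count narrow misses. Let $t^*$ be the last round of the block containing $t$. Let $Y_t$ be the round of the next request for $q_t$, truncated at $t^*+m$. This variable is the same throughout a group, and $d_t(q_t)=\min\{Y_t-t,m\}$. Let $P_t$ be its law given $\mathcal G_t$, and let $H_t\le\ln(2m)$ be the entropy of $P_t$.

Suppose the group of $t$ has a next miss $t'$. This fact, and whether $t$ is linked, are determined by $\mathcal G_{t'}$. If $t$ is linked, put $k=t'-t<m$ and
$$I=\Big\{y>t':\ u_t(\min\{y-t,m\})-u_t(k)\le\frac1{2\lambda}\Big\}.$$
Then $t$ is narrow exactly when $Y_t\in I$. For all fixed $j>k$,
$$\Pr(k<d_t(q_t)\le j\mid\mathcal G_t)\le2\,(u_t(j)-u_t(k)).$$
Taking $j$ to be the largest value of $\min\{y-t,m\}$ on $I$ shows that $P_t(I)\le1/\lambda$.

Define
$$Q(y)=\begin{cases}P_t(y)\,(1+\lambda\mathbf 1_I(y))/2&\text{if }t\text{ is linked},\\P_t(y)&\text{otherwise}.\end{cases}$$
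The function $Q$ is $\mathcal G_{t'}$-measurable and has total mass at most 1. By Gibbs' inequality,
$$H_{t'}\le\mathbb E[-\ln Q(Y_t)\mid\mathcal G_{t'}]\le\mathbb E\big[-\ln P_t(Y_t)+\ln2-\mathbf 1\{t\text{ narrow}\}\ln\lambda\mid\mathcal G_{t'}\big].$$
Take expectations on each event $\{t'=j\}$ and add. Since $-\ln P_t(Y_t)$ is nonnegative and has mean $H_t$ given $\mathcal G_t$,
$$\mathbb E[\mathbf 1\{t'\text{ exists}\}H_{t'}]\le\mathbb E[\mathbf 1\{t\text{ is a miss}\}(H_t+\ln2)]-\Pr(t\text{ narrow})\ln\lambda.$$
When we sum over $t\le T$, the entropies cancel except at the first miss of each group. Hence
$$\mathbb E[\#\text{narrow}]\ln\lambda\le\mathbb ES\,\ln(2m)+\mathbb EM_A\,\ln2.\tag{6}$$
Finally, $M_A=J+\#\text{wide}+\#\text{narrow}$. Combining this with (5) and (6),
$$\mathbb EM_A\,\ln(\lambda/2)\le\big(\ln(2m)+(4\lambda+2)\ln\lambda\big)\,\mathbb ES.\qquad∎$$

The next theorem shows that the asymptotic bound cannot be improved. It combines the marked pages familiar from paging lower bounds with a folklore coupling: if $U$ is uniform modulo $w$, then $U+1$ has the same law but is usually larger.

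**Theorem 5.** *Let $b\ge2$, $h\ge1$ and $w\ge b$ be integers with $b^h\le K$. Every delay-based policy has ratio at least*
$$\frac{h(1-1/b)}{1+hb/w+b^{-h}+(K+2)w^h/m}.$$

**Proof:** *The process.* Use $K+1$ pages, so that $g=1$ and each policy has one absent page, its *hole*. Identify $b^h$ pages with the leaves of a complete $b$-ary tree of depth $h$. The other pages are permanently *marked*. Let $z$ be one of them, and let it be the initial hole.

Time is divided into phases, and phases into *ticks* of $K+2$ rounds. In each phase, every internal node $v$ has an ordering $\theta_v$ of its children and an offset $U_v$. The orderings are fixed parameters of the process. The offsets are independent and uniform on $\{0,\dots,w-1\}$.

At the start of a phase, all leaves become unmarked and the root receives the next $w^h$ ticks. Each internal node $v$ splits its interval into $w$ equal slots, numbered from 0. It gives the slots
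$$U_v,\ U_v+1,\ \dots,\ U_v+b-1\pmod w$$
to its children in the order $\theta_v$. Each leaf thus receives one tick. The pair $(v,U_v)$ is announced as a signal in the first round of the interval of $v$.

Round $j\le K+1$ of a tick requests page $j$ if that page is marked, and $z$ otherwise. The last round requests and marks the leaf that owns the tick, or requests $z$ if there is none. The phase ends as soon as all leaves are marked.

Let $v_0,\dots,v_h$ be the *true path*, from the root to the last leaf requested. We draw all orderings independently and uniformly. Inequality (1) holds for every choice of them, so it also holds on average.

*A delay-based policy $A$.* Fix a phase and an internal node $v$, and let $\tau$ be the first round of its interval. We claim that changing $\theta_v$ alone changes nothing that $A$ sees before round $\tau$.

This is clear for $\tau$, the requests and the signals. For the delay laws, fix $t<\tau$. Condition on $\mathcal F_t$, and also on all offsets except those in the subtree of $v$ in this phase. These last offsets remain independent and uniform. A page requested between $t$ and $\tau$ has a fixed delay. Any other page falls into one of three cases.

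- It is a leaf below $v$. Its tick is then uniform in the interval of $v$, whatever the orderings are.
- It is marked at time $\tau$. It is then requested in the first tick of that interval, in a round that does not depend on $\theta_v$.
- It is an unmarked leaf outside the subtree. Its tick is then already determined.

In every case the law of the delay does not depend on $\theta_v$, which proves the claim.

Whether $v$ lies on the true path does not depend on $\theta_v$ either. Hence, given $v_i$ and the hole $x$ of $A$ just before the interval of $v_i$, the node $v_{i+1}$ is a uniform child of $v_i$. With probability at least $1-1/b$, the page $x$ is outside the subtree of $v_{i+1}$.

In that case $x$ is either already marked or lies in the subtree of an earlier child. The slot of $v_{i+1}$ is not slot 0, so $x$ is requested before that slot begins. These time windows are disjoint for $i=0,\dots,h-1$. Thus $A$ has at least $h(1-1/b)$ expected misses per phase.

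*The policy $B$.* This policy knows the orderings. It forecasts the last leaf by descending from the root. At an announced node it takes the child with the latest slot, and at any other node it takes the last child under $\theta_v$.

At a miss, $B$ evicts its forecast. Before the last round of a phase, this is always an unmarked leaf other than the requested page. In the last round, $B$ uses its forecast for the next phase. If that is the page just requested, which has probability $b^{-h}$, it evicts $z$ instead.

A wrong forecast leaves the true path at an unannounced node $v_i$ with $U_{v_i}+b-1\ge w$. By the time the forecast leaf is requested, $v_i$ has been announced, so it causes no further error. The expected number of true-path nodes with such an offset is at most $hb/w$. Counting also the last leaf and a possible miss on $z$, we find that $B$ has at most $1+hb/w+b^{-h}$ expected misses per phase, plus one initial miss.

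*Conclusion.* Let $N$ be the number of phases that begin by round $T$. The per-phase bounds hold conditionally on the earlier phases, so
$$\mathbb EM_A\ge h(1-1/b)\,\mathbb EN-h,\qquad\mathbb EM_B\le(1+hb/w+b^{-h})\,\mathbb EN+1.$$
Also $T\le(K+2)w^hN$. Substituting in (1) and letting $T\to\infty$ completes the proof. ∎

**Corollary 6.** *In the worst case over $K$, the best ratio of a delay-based policy is*
$$(1+o(1))\frac{\ln m}{\ln\ln m}.$$
*For each $K$ and each $m\ge\max\{K^2,16\}$, it is $\Theta(\min\{\ln K,\ \ln m/\ln\ln m\})$.*

**Proof:** The upper bounds come from Theorem 4 and the marking algorithm. For the lower bounds, write $\ell=\ln\ln m$.

For the first statement, apply Theorem 5 with
$$b=\lceil\ell\rceil,\quad w=\lceil\ell\ln m\rceil,\quad h=\Big\lfloor\frac{\ln m}{\ln(bw)}\Big\rfloor-1,\quad K=b^h.$$
Then $h=(1-o(1))\ln m/\ell$ and $hb/w\to0$. Also $(K+2)w^h/m\le2/(bw)\to0$.

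For the second statement, take $b=2$, $w=2h$ and
$$h=\max\big\{1,\ \lfloor\min\{\log_2K,\ \ln m/(4\ell)\}\rfloor\big\}.$$
Then $w^h\le\sqrt m$ and $K+2\le2\sqrt m$, so Theorem 5 gives a ratio of at least $h/9$. ∎

### 4.4 Application to cache replacement: the costs of LeCaR and OLeCaR

We now evaluate the costs that motivated the question. After normalization, the geometric cost of LeCaR is $0.005^{(d-1)/K}$ for $d<m$.

**Corollary 7.** *Let $m\ge K^2$.*

1. *The greedy policy for $1/d$ has ratio $\Theta(\sqrt m)$.*
2. *The greedy policy for the geometric cost has ratio $\Omega(m/(K\ln m))$.*
3. *The greedy policy for any decay has ratio $\Omega(\ln m)$.*
4. *Suppose that at each miss, $\mathbb E[\ln d_t(p)\mid\mathcal F_t]$ is estimated to within $1/12$ for every cached $p$. Evicting the page with the largest estimate has ratio at most $8(\log_2m+1)$.*

**Proof:** The ladder $R_i=m-is$ has $h=\lceil m/s\rceil-1$ steps and price at most $h\varphi(s)$. Take $s=\lceil\sqrt m\rceil$ in part 1 and $s=1+\lceil K\ln m\rceil$ in part 2. In both cases $s\ge K-1$ and the price is at most 1, so Theorem 3 gives the lower bounds.

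For the upper bound in part 1, a ladder has at most $\log_2m$ steps with $s_i>R_{i-1}/2$. Every other step has price at least $1/(2s_i)$. Since $\sum_is_i\le m$, the Cauchy–Schwarz inequality shows that $j$ such steps have total price at least $j^2/(2m)$. Hence $\rho_1\le\log_2m+\sqrt{2m}$.

Part 3 follows from (3) and Theorem 3.

In part 4, the excess cost for $\varphi_{\log}$ satisfies $X_A\le M_A/(6\ln m)$. By (4), $\rho_1+1\le2\log_2m$, so $(\rho_1+1)X_A\le M_A/2$. Substitute this in (2) and rearrange. ∎

These statements concern the costs themselves. They do not bound the misses of the particular mixture of LRU and LFU that LeCaR runs.

We have measured delay in rounds, as the formal MAB-DFDC model does. The implementation described by Yusuf et al. uses the victim's position in the eviction history instead. With $K+1$ pages, every miss after the first is on the most recent victim, so this position is always 1. On such inputs it gives the same cost to all victims that return.

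## 5 Conclusions

A decaying cost does control cache misses, and the ladder parameter $\rho_1$ measures how well. Replacing $1/d$ by a logarithm lowers the ratio from order $\sqrt m$ to order $\ln m$, and estimates of constant accuracy suffice. An adaptive decay lowers it to $(1+o(1))\ln m/\ln\ln m$. Any further worst-case improvement requires information beyond the individual delay distributions.

We have not addressed how to learn these distributions from the feedback. The exact constant for the best fixed decay, and the dependence on $K$ when $m<K^2$, also remain open.
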